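# Universal filtering with bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of estimating each vector of a sequence in $\mathbb R^K$, as it arrives, from only $m<K$ of its entries. The learner has no model of the sequence and never sees its own error. We compare it with the best causal linear filter of a given order that sees every entry and whose impulse response has energy at most $d<m-3$. We give a polynomial-time algorithm whose expected squared error, on every bounded sequence, is at most $(1-d/(m-3)-\epsilon)^{-1}$ times that of this filter, plus a term that does not grow with the horizon. The limiting factor $1/(1-d/m)$ is optimal, even for Gaussian sources of known law. As a consequence, for any stationary Gaussian source of unknown spectrum, $O(k\log(1/\delta))$ entries per round suffice to come within a constant factor, plus $\delta$ per entry, of the best schedule of $k$ sensors. For filters that use only the past, and a budget that holds on average, we obtain the factor $e^{d/m}$ for every $d$, and we show that its exponent cannot be improved.

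## I. Introduction

A system that monitors a temperature field or the load on a cellular network can usually poll only a few sensors at a time, and must infer the remaining readings [1]. Ghosh, Prashanth, Sen and Gopalan [2], building on [3], asked how to learn to do this from $m$ readings per round. They model the readings as independent draws of a Gaussian vector with unknown covariance $\Sigma$. A subset $A$, with complement $A'$, is scored by its mean squared error (MSE)
$$\psi(A)=\operatorname{Tr}\big(\Sigma_{A'A'}-\Sigma_{A'A}\Sigma_{AA}^{-1}\Sigma_{AA'}\big).\tag{1}$$
Their algorithm for finding the best subset observes the whole vector in each round.

In these applications the readings also evolve in time, and this changes what is possible. Suppose that $x_t=Ox_{t-1}$ for an unknown rotation $O$, starting from an isotropic Gaussian vector. By (1), every subset is useless for estimating the other entries. Yet past readings eventually determine the whole vector. To exploit them, the learner must build each estimate on its own earlier estimates, whose errors it never observes and which the dynamics may amplify. It must also learn those dynamics from the same few readings.

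In this paper we solve this problem without a statistical model. The benchmark is a causal linear filter that sees all $K$ entries of the present and past vectors, and is chosen in hindsight. We restrict only its order and its *energy* $d$, the squared norm of its impulse response. This class contains a filter at least as good as any linear estimator based on $d$ fixed entries. It also contains one that follows the rotation above exactly. Our main result is that, for large $m$, the price of reading only $m$ entries per round is the factor
$$\frac1{1-d/m}.$$
It depends on neither the dimension nor the length of the memory.

We first show that a suitable random subset of entries of a Gaussian vector imitates, in its first two moments, an observation of *all* entries in white noise. A minimax argument turns this into a guarantee for an arbitrary vector. The noise variance is then about $1/m$ times the learner's own error, so a filter of energy $d$ feeds back a fraction $d/m$ of that error. We learn the filter online in a way that preserves this accounting.

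Next, we show that the threshold at $d=m$ disappears when the filter uses only past vectors and the budget holds on average. The price is then at most $e^{d/m}$. Finally, we prove lower bounds for both settings.

*Related work.* Guarantees for sensor scheduling generally assume a known linear model [4]–[6]. Universal linear prediction and filtering need no model, but observe the whole sequence, possibly in noise [7], [8]. In [9] some values are missing, and the learner is charged only on those it observes. In regression with few observed attributes [10], [11], the label is always revealed.

Work on subspaces uses memoryless benchmarks. Gonen et al. [12] learn a subspace from a few entries of independent vectors. Balcan and Zhang [13] complete a stream of vectors near an incoherent subspace, and read some vectors in full. In bandit PCA [14] the reward is observed. For known $\Sigma$, Guruswami and Sinop [15] find an $m$-subset whose MSE is within $(m+1)/(m+1-r)$ of the error of the best rank-$r$ projection, and a factor $1+r/m$ is necessary [16]. Sampling and rate-distortion theory are related in [17], [18]. We know of no earlier guarantee against filters with memory that charges the learner for entries it never sees and allows arbitrary data.

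Several of our tools are borrowed. Volume sampling and the determinantal form of adaptive pivoting probabilities appear in [19]; see also [20]. The expected inverse used in Proposition 1 was computed in [21], [22], and unbiased estimates from volume sampling originate in [23]. Solving a game by no-regret learning follows [24], and the two-probe gradient estimate follows [10]. Our error recursion resembles the mean-square small-gain argument for fading channels [25].

Section II defines the problem. Sections III and IV construct sampling rules for a Gaussian vector and for an arbitrary vector. Sections V and VI present the upper and lower bounds. Section VII contains the proofs, and Section VIII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tuple of matrices. The operator norm is $\|\cdot\|_2$, and $\|v\|_W^2=v^\top Wv$. Logarithms are natural. Running times are in real arithmetic, with eigendecompositions at polynomial cost.

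**Assumption 1.** The sequence $x_1,x_2,\ldots\in\mathbb R^K$ is fixed before the interaction begins, and $\|x_t\|\le1$. We set $x_t=0$ for $t\le0$.

> **Filtering with bandit feedback**
>
> **For** $t=1,2,\ldots$:
> 1. Choose a set $A_t\subseteq\{1,\ldots,K\}$ with $|A_t|\le m$, possibly at random.
> 2. Observe the entries of $x_t$ in $A_t$.
> 3. Output an estimate $\hat x_t\in\mathbb R^K$.

Nothing else is revealed. The learner's error is
$$L_T=\sum_{t=1}^T\mathbb E\|x_t-\hat x_t\|^2 .$$

A *causal filter* of order $p$ is a tuple $H=(H_0,\ldots,H_p)$ of $K\times K$ matrices. Its energy and its error are
$$\|H\|^2=\sum_{k=0}^p\|H_k\|^2,\qquad \mathcal E_T(H)=\sum_{t=1}^T\Big\|x_t-\sum_{k=0}^pH_kx_{t-k}\Big\|^2 .$$
Let $\mathcal H_{p,d}$ be the set of such filters with energy at most $d$. We call $H$ a *forecaster* if $H_0=0$. The energy is the total output variance of the filter when its input is unit white noise. Some restriction of this kind is needed, since $H_0=I$ has no error.

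**Example 1 (Subsets).** A linear estimator based on $r$ fixed entries takes its values in a subspace of dimension at most $r$. The orthogonal projection onto that subspace is at least as accurate, and is a filter of order $0$ with energy at most $r$.

**Example 2 (Unknown rotation).** Let $O$ be orthogonal and let $w_t=x_t-Ox_{t-1}$. The filter $H_k=O^k/(p+1)$ has energy $K/(p+1)$. Its error in round $t$ is $\sum_{j=0}^{p-1}\frac{p-j}{p+1}O^jw_{t-j}$. Hence $\mathcal E_T(H)\le\frac{p^2}{4}\sum_{t\le T}\|w_t\|^2$.

## III. Sampling a Gaussian vector

Let $\Sigma\succ0$ be known and let $2\le n<K$. *Volume sampling* draws an $n$-subset $A$ with probability proportional to $\det\Sigma_{AA}$. This can be done in polynomial time [26]. Let $Z_A$ be the $K\times K$ matrix that equals $\Sigma_{AA}^{-1}$ on $A\times A$ and is zero elsewhere. Define
$$\bar Z=\mathbb E[Z_A],\qquad R=\bar Z^{-1}Z_A .$$
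The vector $Rx$ depends only on the entries of $x$ in $A$.

**Proposition 1 (*Entries imitate white noise*).** The matrix $\bar Z$ is invertible, $\mathbb E[R]=I$, and $\|R\|_2\le\operatorname{Tr}\Sigma/\lambda_{\min}(\Sigma)$. Moreover, there is $\theta>0$ such that
$$\mathbb E\big[(R-I)\Sigma(R-I)^\top\big]\preceq\theta I\tag{2}$$
and, for every $K\times K$ matrix $F$,
$$(n-1)\theta\le\operatorname{Tr}\big((I-F)\Sigma(I-F)^\top\big)+\theta\|F\|^2 .\tag{3}$$

*Proof.* In Section VII-A.

For $X\sim\mathcal N(0,\Sigma)$, the vector $RX$ is therefore $X$ plus centered noise of covariance at most $\theta I$. The right side of (3) is the MSE of $F$ applied to $X$ in white noise of variance $\theta$. So the noise level is at most $1/(n-1)$ times the least MSE attainable at that level.

## IV. Sampling an arbitrary vector

We now drop the Gaussian model. The learner will form an unbiased copy $\tilde x$ of the current vector and output $F\tilde x+y$, where $y$ is the contribution of earlier rounds. The noise $\tilde x-x$ also enters later estimates. A matrix $W\succeq F^\top F$ records its total cost.

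**Proposition 2 (*Noise proportional to the error*).** Let $2\le n<K$, $0<d\le n-1$ and $\varsigma\in(0,1]$. Let $y\in\mathbb R^K$, and let $F,W$ satisfy $W\succeq F^\top F$ and $\operatorname{Tr}W\le d$. There is a randomized rule that chooses $n$ entries without seeing $x$, reads them, and returns $\tilde x$. For every $x\in\mathbb R^K$ it satisfies
$$\mathbb E[\tilde x]=x,\qquad \mathbb E\|\tilde x-x\|_W^2\le\frac d{n-1}\,\mathbb E\|x-F\tilde x-y\|^2+\varsigma\|x\|^2 .\tag{4}$$
It runs in time polynomial in $K$ and $1/\varsigma$.

*Proof.* In Section VII-B.

**Remark 1 (Comparison with independent sampling).** Importance sampling of $n$ entries also gives an unbiased copy, but its noise is of order $(d/n)\|x\|^2$. That would cost a constant in every round, however predictable the sequence. In (4) the main term is proportional to the error of the estimate built from the same entries.

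## V. Filtering with bandit feedback: Upper bounds

The algorithm spends $n=m-2b$ entries on Proposition 2, and two random sets of $b$ entries on learning a filter. One may always take $b=1$.

Two features of the algorithm matter for the analysis. First, the filter $G^t$ that is current in round $t$ is applied to $\tilde x_t$ at *every* later lag. The total cost of the noise in $\tilde x_t$ is thus known before the entries are chosen. Second, updates are delayed by $p$ rounds. Hence no coefficient used in an estimate depends on the noise that this estimate still contains.

> **Universal filtering algorithm**
>
> **Input:** order $p$, energy $d$, probe size $b$, step size $\eta$.
>
> **Initialization:** $G^t=0$ for $t\le p+1$, and $\tilde x_t=0$ for $t\le0$.
>
> **For** $t=1,2,\ldots$:
> 1. Set $F_t=G^t_0$, $\;y_t=\sum_{k=1}^pG^{t-k}_k\tilde x_{t-k}$, and $W_t=\sum_{k=0}^p(G^t_k)^\top G^t_k$.
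> 2. Obtain $\tilde x_t$ from Proposition 2, applied to $(F_t,y_t,W_t)$ with $n=m-2b$ and $\varsigma=1/(t(t+1))$. Output $\hat x_t=F_t\tilde x_t+y_t$.
> 3. Read $x_t$ on two independent uniform $b$-subsets. Let $P_t,P'_t$ be the corresponding coordinate projections, multiplied by $K/b$.
> 4. Set $g^t_k=-2P_t(x_t-\hat x_t)\,(P'_{t-k}x_{t-k})^\top$ for $0\le k\le p$, with $g^t_k=0$ if $k\ge t$.
> 5. Let $G^{t+p+1}$ be the Euclidean projection of $G^{t+p}-\eta g^t$ onto $\mathcal H_{p,d}$.

All three subsets can be drawn before any entry of $x_t$ is seen, and their union has at most $m$ elements.

**Theorem 1 (*Competing with every causal filter*).** Let $b\ge1$ and $\mu=m-2b-1>0$. Let $d,\epsilon>0$ satisfy $d/\mu+\epsilon<1$, and set $\eta=\epsilon b^2/(8K^2(p+1)^2)$. Under Assumption 1, for every $T$,
$$L_T\le\frac1{1-d/\mu-\epsilon}\left(\min_{H\in\mathcal H_{p,d}}\mathcal E_T(H)+\frac{4d\,(p+1)^2K^2}{b^2\epsilon}+1\right).\tag{5}$$
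Round $t$ takes time polynomial in $K$, $p$ and $t$.

*Proof.* In Section VII-C.

**Remark 2 (Full-dimensional dynamics).** In Example 2, take $b=1$, $d=\mu/2$, $\epsilon=1/4$ and $p+1=\lceil2K/\mu\rceil$. For every $m\ge4$ we obtain
$$L_T\le\frac{4K^2}{(m-3)^2}\,\min_{O\text{ orthogonal}}\sum_{t\le T}\|x_t-Ox_{t-1}\|^2+\mathcal O(K^4/m).$$
In particular, four entries per round suffice to follow any orbit of an unknown rotation of $\mathbb R^K$ forever, with finite total error.

**Remark 3 (Changing dynamics).** The benchmark may use a different filter $H^t\in\mathcal H_{p,d}$ in each round. The bound (5) then holds with the $d$ in its additive term replaced by $d+4\sqrt d\sum_{t<T}\|H^{t+1}-H^t\|$.

We now return to Gaussian sources and allow arbitrary dependence over time. Let $(X_t)$ be a centered stationary Gaussian process in $\mathbb R^K$ with all variances at most $1$. Write $X_1^q$ for the stacked vector $(X_1,\ldots,X_q)$. With $\psi$ as in (1) for this vector, define
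$$\psi_k^*=\inf_{q\ge1}\ \min_{|S|\le qk}\frac{\psi(S)}q .$$
This is the MSE per round of the best schedule that reads $k$ entries per round on average. That schedule knows the law of the process and may use future readings. Also define Shannon's distortion-rate function
$$D(\mathsf R)=\inf_{q\ge1}\ \inf\Big\{\tfrac1q\,\mathbb E\|X_1^q-\hat X\|^2:\ I(X_1^q;\hat X)\le q\mathsf R\Big\}.$$

**Corollary 1 (*Gaussian sources of unknown spectrum*).** Let $0<d<m-3$. There are polynomial-time learners, one for each horizon, that do not depend on the law of $(X_t)$ and satisfy, for every $k>0$,
$$\limsup_{T\to\infty}\frac{L_T}T\ \le\ \frac{D(d/2)}{1-d/(m-3)}\ \le\ \frac{\psi^*_k+Ke^{-d/k}}{1-d/(m-3)} .$$
Here $L_T$ also averages over the source.

*Proof.* In Section VII-D.

Taking $d=(m-3)/2$ shows that $m\ge2k\log(1/\delta)+3$ entries per round give error at most $2(\psi_k^*+\delta K)$. No assumption on conditioning, mixing or state dimension is needed.

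Theorem 1 says nothing when $d\ge m$, because the noise it feeds back no longer contracts. For forecasters we can pass this threshold by a different method, if entries may be saved in one round and spent in another. We say that a learner has *average budget* $m$ if, on every sequence, it reads at most $mT$ entries in expectation over $T$ rounds. It must still read entries of $x_t$, and output $\hat x_t$, in round $t$.

**Theorem 2 (*Forecasters of any energy*).** Fix $K$, $p$ and real numbers $m,d>0$. For every $T$ there is a learner with average budget $m$ such that, under Assumption 1,
$$L_T\le e^{d/m}\min_{H\in\mathcal H_{p,d},\,H_0=0}\mathcal E_T(H)+\mathcal O(T^{5/6}).$$
The implied constant depends only on $K,p,m,d$.

*Proof.* In Section VII-E.

## VI. Filtering with bandit feedback: Lower bounds

Call a factor $\rho$ *attainable* for $(m,d)$ if, for all $K>m$ and $p\ge0$, there are learners with
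$$L_T\le\rho\min_{H\in\mathcal H_{p,d}}\mathcal E_T(H)+o(T),$$
uniformly over sequences satisfying Assumption 1. These learners may depend on $T$ and need not be efficient. Let $\rho^*(m,d)$ be the infimum of the attainable factors. Define $\rho^*_{\rm f}(m,d)$ in the same way for forecasters and average budget $m$.

**Theorem 3 (*Lower bounds*).**

(a) For $0<u<1$,
$$\lim_{m\to\infty}\rho^*(m,um)=\frac1{1-u}.$$
If $d\ge m+1$, no finite factor is attainable.

(b) For every $u>0$,
$$\liminf_{m\to\infty}\rho^*_{\rm f}(m,um)\ge1+\frac{e^u-2+e^{-u}}u .$$

*Proof.* In Section VII-F.

**Remark 4 (Comparison with the upper bounds).** The instance for (a) consists of independent Gaussian vectors whose covariance the learner may know. Thus memory, arbitrary data and the lack of a model do not increase the limiting factor.

The bound in (b) is $1+u+\mathcal O(u^3)$ for small $u$, so energy at positive lags has the same first-order price as energy at lag zero. For large $u$ it is $(1+o(1))e^u/u$. Hence $e^{d/m}$ in Theorem 2 cannot be replaced by $Ce^{cd/m}$ with $c<1$.

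## VII. Proofs

We use the basic inequality for projected gradient descent [27]. Let $v_{j+1}$ be the projection of $v_j-\eta g_j$ onto a closed convex set. For every $v$ in that set,
$$\langle g_j,v_j-v\rangle\le\frac{\|v_j-v\|^2-\|v_{j+1}-v\|^2}{2\eta}+\frac\eta2\|g_j\|^2 .\tag{6}$$

### A. Proof of Proposition 1

Let $\lambda=(\lambda_1,\ldots,\lambda_K)$ be the eigenvalues of $\Sigma$, and let $e_j$ be the $j$th elementary symmetric polynomial. A subscript $-i$ deletes the $i$th entry.

We have $\sum_{|A|=n}\det\Sigma_{AA}=e_n(\lambda)$. The gradient of $\det\Sigma_{AA}$ with respect to $\Sigma$ is $\det(\Sigma_{AA})Z_A$, so $\bar Z$ is the gradient of $\log e_n(\lambda)$. This function is invariant under orthogonal conjugation, and we may compute its gradient in an eigenbasis of $\Sigma$. There it is diagonal, with entries
$$\frac{e_{n-1}(\lambda_{-i})}{e_n(\lambda)}=\frac1{\lambda_i+\theta_i},\qquad\theta_i=\frac{e_n(\lambda_{-i})}{e_{n-1}(\lambda_{-i})}>0 .$$
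Thus $\bar Z$ is invertible and $\mathbb E[R]=I$. Since $e_n\le e_1e_{n-1}$, we have $\lambda_i+\theta_i\le\operatorname{Tr}\Sigma$. Together with $\|Z_A\|_2\le1/\lambda_{\min}(\Sigma)$, this gives the bound on $\|R\|_2$.

Since $Z_A\Sigma Z_A=Z_A$,
$$\mathbb E\big[(R-I)\Sigma(R-I)^\top\big]=\mathbb E[R\Sigma R^\top]-\Sigma=\bar Z^{-1}-\Sigma .$$
The eigenvalues of this matrix are the $\theta_i$. So (2) holds with $\theta=\max_i\theta_i$.

To prove (3), let $i$ attain the maximum and put $\omega=\lambda_{-i}$. Fix $j$ and write $a_l=e_l(\omega_{-j})$. Newton's inequality $a_na_{n-2}\le a_{n-1}^2$ gives
$$\theta=\frac{a_n+\omega_ja_{n-1}}{a_{n-1}+\omega_ja_{n-2}}\le\frac{a_{n-1}}{a_{n-2}},\qquad\text{and hence}\qquad\frac{\omega_j}{\omega_j+\theta}\ge\frac{\omega_j\,e_{n-2}(\omega_{-j})}{e_{n-1}(\omega)} .$$
The last expression sums to $n-1$ over $j$. Therefore $\operatorname{Tr}(\Sigma(\Sigma+\theta I)^{-1})\ge n-1$. The right side of (3) is minimized by $F=\Sigma(\Sigma+\theta I)^{-1}$, where it equals $\theta\operatorname{Tr}(\Sigma(\Sigma+\theta I)^{-1})$. This proves (3). ∎

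### B. Proof of Proposition 2

The following lemma turns a guarantee for each Gaussian law into a guarantee for each vector. We use it again for Theorem 2.

**Lemma 1.** Let $Q\succeq0$ be $N\times N$ and let $\varsigma\in(0,1]$. Put $\sigma=\varsigma/(2+2\operatorname{Tr}Q)$ and $\mathcal C=\{\Sigma:\sigma I\preceq\Sigma\preceq I\}$. Suppose that each $\Sigma\in\mathcal C$ determines a distribution $\pi_\Sigma$ over rules, and that each rule has a matrix $V\succeq0$, with
$$\|V-Q\|\le M,\qquad\mathbb E_{\pi_\Sigma}\operatorname{Tr}(V\Sigma)\le\operatorname{Tr}(Q\Sigma).$$
Then some mixture of the $\pi_\Sigma$ satisfies $\mathbb E[V]\preceq Q+\varsigma I$. It can be sampled using $J=\lceil NM^2/\sigma^2\rceil$ draws and as many projections onto $\mathcal C$.

*Proof.* Start at $\Sigma_1=I$. At step $j$, draw a rule from $\pi_{\Sigma_j}$ and call its matrix $V_j$. Let $\Sigma_{j+1}$ be the projection of $\Sigma_j+\eta(V_j-Q)$ onto $\mathcal C$, where $\eta=\sqrt{N/J}/M$. Return one of the $J$ rules, chosen uniformly. Its law is a mixture of the $\pi_\Sigma$, and its mean matrix is $\bar V=\frac1J\sum_j\mathbb E[V_j]$.

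The set $\mathcal C$ has diameter at most $\sqrt N$, and $\mathbb E\langle V_j-Q,\Sigma_j\rangle\le0$. Summing (6) and taking expectations gives
$$\langle\bar V-Q,\Sigma\rangle\le M\sqrt{N/J}\le\sigma\qquad\text{for all }\Sigma\in\mathcal C .$$
Take $\Sigma=\sigma I+(1-\sigma)vv^\top$ for a unit vector $v$. Since $\bar V\succeq0$, we get $(1-\sigma)\,v^\top(\bar V-Q)v\le\sigma(1+\operatorname{Tr}Q)=\varsigma/2$. The claim follows because $\sigma\le1/2$. ∎

To prove the proposition, put
$$\alpha=\frac d{n-1},\qquad W'=W-\alpha F^\top F,\qquad Q=\alpha(I-F)^\top(I-F).$$
Then $W'\succeq0$ and $\operatorname{Tr}W'\le\alpha(n-1-\|F\|^2)$. Let $\pi_\Sigma$ be the law of $(A,R)$ from Section III, and let $V=(R-I)^\top W'(R-I)$. By (2) and then (3),
$$\mathbb E\operatorname{Tr}(V\Sigma)\le\theta\operatorname{Tr}W'\le\alpha\theta(n-1-\|F\|^2)\le\operatorname{Tr}(Q\Sigma).$$
On $\mathcal C$ we have $\|R\|_2\le K/\sigma$. Also $\operatorname{Tr}W'\le K$ and $\operatorname{Tr}Q\le4K$. Lemma 1 therefore produces, in time polynomial in $K$ and $1/\varsigma$, a random pair $(A,R)$ with $\mathbb E[V]\preceq Q+\varsigma I$. Since its law is a mixture of the $\pi_\Sigma$, we still have $\mathbb E[R]=I$ exactly.

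Let $c$ minimize the nonnegative quadratic $\phi(v)=\alpha\|(I-F)v-y\|^2+\varsigma\|v\|^2$, and return
$$\tilde x=c+R(x-c).$$
This uses only the entries in $A$, and $\mathbb E[\tilde x]=x$. With $\nu=\tilde x-x=(R-I)(x-c)$,
$$\mathbb E\|\nu\|_{W'}^2\le(x-c)^\top(Q+\varsigma I)(x-c)=\phi(x)-\phi(c)\le\phi(x).$$
Add $\alpha\,\mathbb E\|F\nu\|^2$ to both sides. Since $\nu$ is centered,
$$\|(I-F)x-y\|^2+\mathbb E\|F\nu\|^2=\mathbb E\|x-F\tilde x-y\|^2,$$
and (4) follows. ∎

### C. Proof of Theorem 1

Let $\mathcal F_t$ contain all randomness up to the end of round $t$, and let it be trivial for $t\le0$. The filter $G^t$ is $\mathcal F_{t-p-1}$-measurable. Since $W_t\succeq F_t^\top F_t$ and $\operatorname{Tr}W_t=\|G^t\|^2\le d$, Proposition 2 applies in every round, with $n-1=\mu$. This also gives the running time. The matrices $R$ used in each round are bounded, so by induction all variables of that round are bounded. In particular $L_T<\infty$.

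Define $\nu_t=\tilde x_t-x_t$ and
$$\bar G^t=(G^t_0,G^{t-1}_1,\ldots,G^{t-p}_p),\qquad f_t(H)=\Big\|x_t-\sum_kH_kx_{t-k}\Big\|^2,\qquad z_t=x_t-\sum_k\bar G^t_kx_{t-k}.$$

**Step 1: The cost of sampling.** By construction,
$$x_t-\hat x_t=z_t-\sum_{k=0}^pG^{t-k}_k\nu_{t-k}.\tag{7}$$
Both $z_t$ and $\bar G^t$ are $\mathcal F_{t-p-1}$-measurable, and $\mathbb E[\nu_s\mid\mathcal F_{s-1}]=0$. The terms on the right of (7) are therefore orthogonal in $L^2$, so
$$\mathbb E\|x_t-\hat x_t\|^2=\mathbb Ef_t(\bar G^t)+\sum_{k=0}^p\mathbb E\|G^{t-k}_k\nu_{t-k}\|^2 .$$
Sum over $t\le T$. The terms containing a given $\nu_s$ add up to at most $\mathbb E\|\nu_s\|_{W_s}^2$. Apply (4) conditionally on $\mathcal F_{s-1}$, and use $\sum_s1/(s(s+1))\le1$. This yields
$$L_T\le\sum_{t\le T}\mathbb Ef_t(\bar G^t)+\frac d\mu L_T+1 .\tag{8}$$

**Step 2: The gradient estimate.** Condition on $\mathcal F_{t-p-1}$. This fixes every $G^s$ with $s\le t$. Hence $\hat x_t$ depends only on the randomness used by Proposition 2 in rounds $t-p,\ldots,t$, and not on the probes of those rounds. It follows that $\hat x_t$, $P_t$ and $(P'_{t-k})_{0\le k\le p}$ are conditionally independent.

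Each probe satisfies $\mathbb E[P]=I$ and $\mathbb E\|Pv\|^2=(K/b)\|v\|^2$. By (7), the conditional mean of $x_t-\hat x_t$ is $z_t$. So the conditional mean of $g^t_k$ is $-2z_tx_{t-k}^\top$, and
$$\mathbb E[g^t\mid\mathcal F_{t-p-1}]=\nabla f_t(\bar G^t),\qquad\mathbb E\|g^t\|^2\le\frac{4(p+1)K^2}{b^2}\,\mathbb E\|x_t-\hat x_t\|^2 .\tag{9}$$

**Step 3: The cost of learning.** Fix $H\in\mathcal H_{p,d}$. Since $G^{p+1}=0$, summing (6) gives
$$\sum_{t\le T}\langle g^t,G^{t+p}-H\rangle\le\frac d{2\eta}+\frac\eta2\sum_{t\le T}\|g^t\|^2 .\tag{10}$$
The difference $G^{t+p}-\bar G^t$ is the sum, over $t-p\le s<t+p$, of the increments $G^{s+1}-G^s$ with some of their blocks set to zero. Each increment has norm at most $\eta\|g^{s-p}\|$, where $g^j=0$ for $j\le0$. Therefore
$$\sum_{t\le T}\langle g^t,\bar G^t-G^{t+p}\rangle\le\eta\sum_{t\le T}\ \sum_{j=t-2p}^{t-1}\|g^t\|\,\|g^j\|\le2p\eta\sum_{t\le T}\|g^t\|^2 .$$
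Add this to (10) and take expectations. Convexity of $f_t$ and (9) give
$$\sum_{t\le T}\mathbb Ef_t(\bar G^t)-\mathcal E_T(H)\le\frac d{2\eta}+\frac{8\eta(p+1)^2K^2}{b^2}L_T=\frac{4d(p+1)^2K^2}{b^2\epsilon}+\epsilon L_T .$$
Substituting in (8) and rearranging proves (5).

For Remark 3, only the telescoping sum in (10) changes. For $G\in\mathcal H_{p,d}$, replacing $H^t$ by $H^{t+1}$ increases $\|G-H^t\|^2$ by at most $4\sqrt d\,\|H^{t+1}-H^t\|$. ∎

### D. Proof of Corollary 1

Write $\mathcal E(H)=\mathbb E\|X_0-\sum_kH_kX_{-k}\|^2$ for the stationary error of a filter.

**Step 1: From a reconstruction to a causal filter.** Suppose that $I(X_1^q;\hat X)\le qd/2$ and $\mathbb E\|X_1^q-\hat X\|^2=q\Delta$. We claim that some $H\in\mathcal H_{q-1,d}$ has $\mathcal E(H)\le\Delta$. We use the known comparison between filtering error and mutual information [28], whose short proof we include.

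For $\lambda>0$, let $Y_t=X_t+\sqrt\lambda N_t$, with standard white Gaussian noise independent of $(X,\hat X)$. The quantity
$$h(\lambda)=\min_{H\text{ of order }q-1}\big\{\mathcal E(H)+\lambda\|H\|^2\big\}$$
is the minimum MSE for estimating $X_q$ from $Y_1^q$. By stationarity, it is at most the minimum MSE for estimating $X_t$ from $Y_1^t$, for each $t\le q$. If $s_1,\ldots,s_K$ are the eigenvalues of $\operatorname{Cov}(X_t\mid Y_1^{t-1})$, the latter equals
$$\sum_j\frac{\lambda s_j}{\lambda+s_j}\le\lambda\sum_j\log\Big(1+\frac{s_j}\lambda\Big)=2\lambda\,I(X_t;Y_t\mid Y_1^{t-1}).$$
Summing over $t$ gives $q\,h(\lambda)\le2\lambda I(X_1^q;Y_1^q)$. Moreover,
$$I(X_1^q;Y_1^q)\le I(X_1^q;\hat X)+I(X_1^q;Y_1^q\mid\hat X)\le\frac{qd}2+\frac{q\Delta}{2\lambda},$$
by the Gaussian maximum-entropy bound applied to $Y_1^q-\hat X$.

Thus $h(\lambda)\le\Delta+\lambda d$ for all $\lambda>0$. The same holds at $\lambda=0$ by monotonicity. The zero filter is strictly feasible, so Lagrange duality gives
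$$\min_{H\in\mathcal H_{q-1,d}}\mathcal E(H)=\sup_{\lambda\ge0}\{h(\lambda)-\lambda d\}\le\Delta .$$

**Step 2: Clipping.** Let $\bar X_t$ be $X_t$ with each entry clipped to $[-\tau,\tau]$. A learner can compute the clipped value of any entry it reads. Every path of $\bar X_t/(\tau\sqrt K)$ satisfies Assumption 1.

Put $\delta_\tau^2=\mathbb E\|X_1-\bar X_1\|^2$, which tends to zero as $\tau\to\infty$. Replacing $X$ by $\bar X$ changes the root-mean-square error per round of any estimates by at most $\delta_\tau$. It changes that of a filter $H$ by at most $(1+\sum_k\|H_k\|_2)\delta_\tau$.

For large $T$, apply Theorem 1 to the scaled and clipped path, with $\tau=\log T$, $b=1$, $p=\lfloor T^{1/8}\rfloor$ and $\epsilon=T^{-1/4}$. After rescaling, the additive term is $\mathcal O(\sqrt T\log^2T)$. Any fixed filter $H$ of energy at most $d$ eventually belongs to $\mathcal H_{p,d}$, and its start-up rounds contribute $\mathcal O(1)$. Hence
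$$\limsup_{T\to\infty}\frac{L_T}T\le\frac{\mathcal E(H)}{1-d/(m-3)} .$$
Step 1 now gives the first inequality of the corollary.

**Step 3: From a schedule to a reconstruction.** Let $|S|\le qk$. The conditional mean of $X_1^q$ given the entries in $S$ is Gaussian, with rank at most $qk$ and total variance at most $qK$. Pass each of its nonzero principal components through an independent Gaussian channel with mutual information $d/(2k)$. This leaves a fraction $e^{-d/k}$ of that component's variance. The resulting reconstruction has mutual information at most $qd/2$ and MSE at most $\psi(S)+qKe^{-d/k}$. This gives the second inequality. ∎

### E. Proof of Theorem 2

Consider a block of $q$ rounds, stacked as a vector in $\mathbb R^{qK}$. Let $\mathcal D$ be the convex set of strictly block lower triangular matrices $F$, with $K\times K$ blocks, such that $\|F\|^2\le qd$. Fix $F\in\mathcal D$ and put $u=d/m$.

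**Step 1: A Gaussian block.** Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and define
$$\lambda=\frac{\mathbb E\|(I-F)X\|^2}{qm}>0 .$$
We select a set $S$ of entries by a continuous-time form of random pivoting [19], [20]. A clock $s$ runs over $(0,q]$. While $s\in(t-1,t]$, each entry of round $t$ is selected at a rate equal to its conditional variance given the entries selected so far, divided by $e^u\lambda$. Conditional variances do not depend on the observed values, so $S$ can be drawn in advance. In round $t$, we output the conditional mean given the selected entries of rounds $1,\ldots,t$.

Let $\Lambda$ be the integral of the total selection rate over $(0,q]$. Then $\mathbb E|S|=\mathbb E\Lambda$. Conditional variances only decrease during a round. So the total MSE of the block is at most $e^u\lambda\,\mathbb E\Lambda$.

The product of successive conditional variances is a determinant. Hence the probability density of selecting exactly the set $S$, at specified times, is
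$$e^{-\Lambda}\,\det(\Sigma_{SS})\,(e^u\lambda)^{-|S|}.$$
For fixed $S$, each selection time ranges over an interval of length one. Therefore
$$\mathbb E\,e^{\Lambda+u|S|}=\sum_S\det(\Sigma_{SS}/\lambda)=\det(I+\Sigma/\lambda).\tag{11}$$

We have $\det(I-F)=1$ and $\operatorname{Tr}F=0$. Apply the inequality $\log\det C\le\operatorname{Tr}(C-I)$ to $C=(I-F)(I+\Sigma/\lambda)(I-F)^\top$. This gives
$$\log\det(I+\Sigma/\lambda)\le\|F\|^2+qm\le qm(1+u).$$
Jensen's inequality in (11) now yields $(1+u)\,\mathbb E|S|\le qm(1+u)$. We conclude that
$$\mathbb E|S|\le qm,\qquad\mathbb E\|X-\hat X\|^2\le e^u\,\mathbb E\|(I-F)X\|^2 .\tag{12}$$

**Step 2: An arbitrary block.** Given $S$, the estimate is $BX$, where $B$ is block lower triangular and vanishes outside the columns in $S$. If $\sigma I\preceq\Sigma\preceq I$, each block row of $B$ has operator norm at most $1/\sigma$.

By (12), Lemma 1 applies with $V=(I-B)^\top(I-B)$, $Q=e^u(I-F)^\top(I-F)$ and $\varsigma=1/q$. We obtain a random causal rule that reads at most $qm$ entries in expectation. For every block $x$ with $\|x\|^2\le q$, it satisfies
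$$\mathbb E\|x-\hat x\|^2\le e^{d/m}\|(I-F)x\|^2+1 .\tag{13}$$

**Step 3: Learning $F$.** Take $q=\lceil T^{1/6}\rceil$ and $m'=m-K/q$. We may assume $m'\ge m/2$, since bounded horizons are covered by outputting zero. Split time into blocks $x^{(j)}$, and output zero in a final incomplete block.

In block $j$, use (13) with budget $m'$ and a matrix $F_j\in\mathcal D$, where $F_1=0$. Independently, with probability $1/q$, also read every entry of the block. In that case take a projected gradient step on $F\mapsto q\|(I-F)x^{(j)}\|^2$. Otherwise leave $F_j$ unchanged. The expected number of entries read is at most $(m'+K/q)T=mT$.

These steps use unbiased gradients of $\|(I-F)x^{(j)}\|^2$, with second moment $\mathcal O(q^4)$. The radius of $\mathcal D$ is $\mathcal O(\sqrt q)$, and there are at most $T/q$ blocks. By (6) with a suitable constant step size, the expected regret against any fixed $F\in\mathcal D$ is $\mathcal O(q^2\sqrt T)$.

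A forecaster $H\in\mathcal H_{p,d}$ defines a matrix in $\mathcal D$ whose $(t,s)$ block is $H_{t-s}$ for $1\le t-s\le p$. Its errors agree with those of $H$ except in the first $p$ rounds of each block. In each of those rounds its squared error is at most $(1+\sqrt{pd})^2$. Summing (13) gives
$$L_T\le e^{d/m'}\,\mathcal E_T(H)+\mathcal O\big(q^2\sqrt T+T/q+q\big).$$
Finally, $e^{d/m'}=e^{d/m}+\mathcal O(1/q)$, and the best forecaster has $\mathcal E_T(H)\le T$. The theorem follows. ∎

### F. Proof of Theorem 3

We begin with a reduction. Suppose that $\rho$ is attainable. Let $(X_t)$ be a centered stationary Gaussian process, and let $H$ be a filter in the benchmark class. Run the learner on the clipped and scaled process of Section VII-D, and let first $T$ and then $\tau$ tend to infinity. This gives learners for $(X_t)$, with the same budget, whose limiting error per round exceeds $\rho\,\mathcal E(H)$ by an arbitrarily small amount. It therefore suffices to bound the error of every learner for $(X_t)$ from below.

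The learner's choices depend only on its readings and on independent randomness. So its posterior is the Gaussian conditional law given the entries it has read. Its error on an entry is at least the expected conditional variance of that entry.

**Part (a).** If $d\ge m+1$, take independent standard normal vectors with $K=m+1$. The filter $H_0=I$ has no error, while every learner has error at least $1$ per round.

Now let $0<u<1$. Theorem 1 gives $\limsup_m\rho^*(m,um)\le1/(1-u)$. For the reverse inequality, fix $\delta>0$ and put $r=\lfloor um\rfloor$ and $K=m^2$. Let the $X_t$ be independent copies of $U\zeta+\xi$. Here $U$ is a fixed $K\times r$ matrix, and $\zeta\sim\mathcal N(0,I/(\delta m))$ and $\xi\sim\mathcal N(0,I)$ are independent. The projection onto the range of $U$ has energy at most $um$ and error at most $K$ per round.

For an $m$-subset $A$, let $U_A$ denote the corresponding rows. The posterior covariance of $\zeta$ is $C_A=(U_A^\top U_A+\delta mI)^{-1}$. Hence
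$$\psi(A)=K-m+\operatorname{Tr}(U_{A'}C_AU_{A'}^\top)\ge K-m-r+s_{\min}(U)^2\operatorname{Tr}C_A ,\tag{14}$$
where $s_{\min}$ denotes the least singular value.

Draw $U$ with independent standard normal entries. We use three standard facts [29], [30].

1. With probability at least $1-e^{-v^2/2}$, $\;s_{\min}(U)\ge\sqrt K-\sqrt r-v$.
2. An $\ell$-Lipschitz function of a standard normal vector falls below its mean by more than $v$ with probability at most $e^{-v^2/(2\ell^2)}$.
3. For fixed $A$, the expected spectral distribution of $U_A^\top U_A/m$ converges to the Marchenko–Pastur law $\mathsf M_u$, and $\int s^{-1}\,d\mathsf M_u(s)=1/(1-u)$.

The function $s\mapsto(s^2+\delta m)^{-1}$ is $(\delta m)^{-3/2}$-Lipschitz. The vector of singular values is $1$-Lipschitz in the Frobenius norm. So $\operatorname{Tr}C_A$ is a $(\delta^{-3/2}/m)$-Lipschitz function of $U_A$. By fact 2, it falls more than $m^{-1/4}$ below its mean with probability at most $\exp(-\delta^3m^{3/2}/2)$.

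There are at most $\exp(2m\log m)$ subsets. A union bound and facts 1 and 3 show that, as $m\to\infty$, some $U$ satisfies
$$s_{\min}(U)^2\ge(1-o(1))K,\qquad\min_A\operatorname{Tr}C_A\ge u\int\frac{d\mathsf M_u(s)}{s+\delta}-o(1).$$
By (14),
$$\liminf_{m\to\infty}\rho^*(m,um)\ge1+u\int\frac{d\mathsf M_u(s)}{s+\delta}.$$
Letting $\delta\to0$ gives $1+u/(1-u)=1/(1-u)$.

**Part (b).** We use signals that grow slowly as they travel along a line of sensors. Put $\beta=\sqrt{1+d/K}$ and
$$X_{t,j}=\beta^j\zeta_{t-j}+\xi_{t,j},\qquad1\le j\le K,$$
where all the $\zeta_s$ and $\xi_{t,j}$ are independent standard normal variables.

Consider the forecaster that estimates $X_{t,j}$ by
$$(\beta^2-1)\sum_{k=1}^{j-1}\beta^{-k}X_{t-k,\,j-k}.$$
Each coordinate contributes at most $\beta^2-1$ to its energy, so $\|H\|^2\le d$. The coefficient of $\zeta_{t-j}$ in its error is $\beta^{2-j}$. Therefore
$$\mathcal E(H)=K+\|H\|^2+\sum_{j=1}^K\beta^{4-2j}\le K+d+\beta^4K/d .\tag{15}$$

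Now consider any learner. The entries $X_{s+1,1},\ldots,X_{s+K,K}$ carry the signal $\zeta_s$ and are independent of all other entries. We call them an episode. Fix an episode, and suppose that $N$ of its entries are read.

Let $v_j$ be the conditional variance of $\beta^j\zeta_s$ after round $s+j$, with $v_0=1$. Write $w_j=\beta^2v_{j-1}$. If entry $j$ is not read, then $v_j=w_j$, and the entry has conditional variance $1+v_j$. If it is read, then $v_j=w_j/(1+w_j)<1$. The conditional variances of the entries of the episode therefore sum to at least
$$K-2N-1+\sum_{j=0}^{K-1}v_j .\tag{16}$$

Let $\varphi(a)=e^a-2+e^{-a}$. For each entry that is read, put $a_j=\log(1+w_j)$. Reading it lowers the variance by $\varphi(a_j)$, and lowers the logarithm of the variance by $a_j$. Telescoping both quantities gives
$$\frac dK\sum_{j=0}^{K-1}v_j=\sum_{j\text{ read}}\varphi(a_j)+v_K-1,\qquad\sum_{j\text{ read}}a_j+\log v_K=d_K,$$
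where $d_K=K\log(1+d/K)$.

Put $a_*=\log(1+v_K)$. Then $v_K\ge\varphi(a_*)$ and $a_*\ge\log v_K$. The $N$ numbers $a_j$ and $a_*$ thus sum to at least $d_K$. Since $\varphi$ is convex and increasing on $[0,\infty)$,
$$\frac dK\sum_{j=0}^{K-1}v_j\ge(N+1)\,\varphi\Big(\frac{d_K}{N+1}\Big)-1 .\tag{17}$$

The right side of (17) is convex and decreasing in $N$. The first $T$ rounds contain $T-K+1$ complete episodes, and the mean of $\mathbb E N$ over them is at most $mT/(T-K+1)$. By (16), (17) and Jensen's inequality, every learner has limiting error per round at least
$$K-2m-1+\frac Kd\Big[(m+1)\,\varphi\Big(\frac{d_K}{m+1}\Big)-1\Big].$$
Divide by (15) and let $K\to\infty$. This gives
$$\rho^*_{\rm f}(m,d)\ge\frac{d-1+(m+1)\,\varphi\big(d/(m+1)\big)}{d+1}.$$
With $d=um$, the right side tends to $1+\varphi(u)/u$ as $m\to\infty$. ∎

## VIII. Conclusions

A learner that reads $m$ entries per round, with no model and no other feedback, can compete with every causal linear filter of a given order and energy $d$. For large $m$, the optimal factor is $1/(1-d/m)$, and it is attained in polynomial time with an additive cost independent of the horizon. For stationary Gaussian sources, the same learner competes with the best sensor schedule, using logarithmically more sensors. For forecasters under an average budget, the factor $e^{d/m}$ suffices at every energy, and its exponent is optimal.

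Two questions remain open. We have not determined the best dependence of the additive term in (5) on $K$ and $p$. We also do not know whether a bound such as that of Theorem 2 holds for $d>m$ when the budget is enforced in every round.
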